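# Irregular Gather and Scatter in Metric Networks: Near-Optimal Bandwidth in Logarithmically Many Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider irregular gather and scatter on $p$ fully connected, one-ported processors, where sending $x$ units from processor $i$ to processor $j$ takes time $\alpha_{ij}+\beta_{ij}x$. We assume that the per-unit costs $\beta_{ij}$ form a metric, and that data blocks may be split and recombined at no cost. Let $\alpha$ be the largest start-up latency, and let $B$ be the best possible completion time without any latencies. For every fixed $\varepsilon>0$ we construct, in polynomial time, a schedule that completes in time
$$(1+\varepsilon)B+O_\varepsilon(\alpha\log p).$$
The hidden constant depends neither on the metric nor on the block sizes. We also give a closed-form expression $\Phi$ with $B=\Theta(\Phi)$. If the blocks are non-empty and the latencies agree up to a constant factor, the optimal completion time is therefore $\Theta(\Phi+\alpha\log p)$. If the latencies form an arbitrary metric, we obtain $O(\log p)$-approximations of both the best schedule and the best tree. Finally, we show that trees can be slower than general schedules by a factor $\Omega(p)$, and by a factor $\Omega(\log p)$ even if no block is ever split.

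**Keywords:** Irregular collective operations, Gather and scatter, Non-homogeneous networks, Linear transmission cost model, Approximation algorithms.

## 1 Introduction

In an irregular gather operation, every processor has a data block of some size, and a root processor must receive all of them. Scatter is the reverse operation. Two basic questions about such an operation are singled out by Träff [14]. How fast can a given instance be solved, if possible in closed form? And how hard is it to find a schedule that is this fast?

For homogeneous networks, where every message of size $x$ costs $\alpha+\beta x$, there is a good answer. A binomial tree adapted to the block sizes gathers $m$ units at a suitable root in time at most $\beta m+\lceil\log_2p\rceil\alpha$ [13]. One therefore does not have to choose between a small bandwidth term and a small latency term.

For non-homogeneous networks, the best *ordered* tree can be found by dynamic programming [14]. This leaves open how far that tree is from the best tree, and how far the best tree is from the best schedule. Among the open problems of [14] are to decide when trees fail to be optimal, and to construct schedules that do better.

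We show that the homogeneous picture extends to every network whose per-unit costs form a metric, provided that the restriction to trees is given up. For such networks, with one-ported processors and divisible blocks, our contributions are as follows.

- We give a closed-form lower bound $\Phi$ and a schedule with completion time $O(\Phi+\alpha\log p)$, where $\alpha$ is the largest latency. For non-empty blocks and latencies within a constant factor of each other, this determines the optimum up to a constant factor (Theorem 1). For metric latencies it gives an $O(\log p)$-approximation (Corollary 1).
- Our main result removes the constant from the bandwidth term. With $O_\varepsilon(\log p)$ communication rounds, the bandwidth term comes within a factor $1+\varepsilon$ of what any number of rounds can achieve (Theorem 2).
- For metric latencies, we characterize the loss from using trees up to a factor $O(\log p)$ (Theorem 3). On a linear array, trees lose a factor $\Omega(\log p)$ against schedules that never split a block. In homogeneous networks they lose nothing against such schedules (Propositions 2 and 3).

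The underlying observation is that long pipelines are unnecessary. Suppose data are pipelined through $n$ processors at unit distance from each other. With the same work up to a constant factor, each of these processors could instead send an $n$th of the data over the whole distance in one message. Data should therefore be divided ever more finely as they leave their source, and recombined as they approach the root.

### 1.1 Related work

The closest work is [13, 14]. Besides the results above, [14] shows that finding an optimal non-ordered tree is NP-hard. Heuristic trees for heterogeneous platforms are given in [4], and scheduling on a given tree network is studied in [2].

Without start-up latencies, scatter is a flow problem. Legrand, Marchal and Robert [9] compute its optimal steady-state throughput on heterogeneous one-port platforms by linear programming. Our quantity $B$ is the analogue of their optimum. Turning such a fractional solution into a periodic schedule is a standard technique [1, 9]. It is asymptotically optimal as the data grow, but its number of rounds depends on the path lengths and degrees of the flow, which can be linear in $p$. For networks with link capacities, Yang [15] characterizes the optimal bandwidth of the common collectives, and names simultaneous optimality in delay as a next step.

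If only metric latencies count, gathering is closely related to finding bounded-degree spanning trees of small diameter. An $O(\sqrt{\log p})$-approximation for that problem is given in [8], and we do not improve this special case. For all-to-all communication, the number of rounds and the data volume cannot be minimized together even in homogeneous networks [3].

Our proofs use the rounding theorem of Karp et al. [7], edge colouring of multigraphs [11, 12], and shifted cuts in the spirit of Hochbaum and Maass [6].

## 2 The Model and the Problems

Reversing time and transposing the latencies turns a gather schedule into a scatter schedule. We therefore treat only gather. Logarithms are binary unless written $\ln$.

### 2.1 Communication network model

We use the one-ported network of [14]. The set of processors is $V=\{0,\dots,p-1\}$, with $p\ge2$. A message of size $x$ from $i$ to $j$ occupies both processors for time $\alpha_{ij}+\beta_{ij}x$. A processor takes part in one message at a time.

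Throughout, $\beta$ is a *metric*: it is symmetric, positive for $i\ne j$, and satisfies the triangle inequality. Distances and lengths refer to $\beta$. The latencies are non-negative, and $\alpha=\max_{i\neq j}\alpha_{ij}$. They are called *metric* if they too are symmetric and satisfy the triangle inequality.

The root is given. We number the processors so that the root is $0$ and the distances $b_i=\beta_{i0}$ are non-decreasing. Processor $i\neq0$ has a block of size $m_i\ge0$, and at least one block is non-empty. We put $m_0=0$. All input numbers are rational.

#### Discussion

Hierarchical systems whose higher levels are slower have metric per-unit costs. So do systems where $\beta_{ij}$ is a constant plus a multiple of the routing distance. As in [14], contention on links is not modeled. Unlike [14], we charge nothing for local copying and reordering.

The triangle inequality cannot be dropped. Take a line of processors with $\beta_{ij}=1$ for neighbours and $\beta_{ij}=\infty$ otherwise, and let all latencies equal $\alpha$. A block at the far end needs time at least $(p-1)\alpha$, however small it is.

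### 2.2 Schedules and routings

A *schedule* is a finite set of timed messages that obeys the one-port rule. A message may contain arbitrary pieces of the data that its sender holds when the message starts. We write $\mathrm{OPT}$ for the infimum of the completion times of schedules that bring all data to the root.

A *routing* is a finite set of walks, called *routes*, each carrying some amount of data. Its *load* $x_e$ on an undirected edge $e$ is $\beta_e$ times the amount crossing $e$, counted with multiplicity. Let $x(v)$ be the total load of the edges at $v$, and $x[S]$ that of the edges inside $S$. Define
$$\|x\|=\max\Big\{\max_{v}x(v),\ \max_{|S|\ge3\text{ odd}}\frac{2x[S]}{|S|-1}\Big\}.$$
By Edmonds' theorem [5], this is the fractional chromatic index of $x$. It is monotone and subadditive, and $\|x\|\le\frac32\max_vx(v)$.

The *bandwidth optimum* $B$ is the minimum of $\|x\|$ over all routings that bring all data to the root. This is a linear program over flows. It can be solved in polynomial time by the ellipsoid method with odd-set separation [10], and an optimal flow decomposes into polynomially many simple paths.

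#### Discussion

Data are treated as arbitrarily divisible. If blocks consist of indivisible units, our upper bounds on completion times hold with $\alpha$ replaced by $\alpha+\max\beta_{ij}$. Indeed, round every message size up to an integer and regard it as a capacity in the time-expanded network. Since gather is a single-commodity problem, an integral flow exists.

### 2.3 Lower bounds

Write $\beta(i,X)=\min_{j\in X}\beta_{ij}$. Our closed form is $\Phi=\max(\Phi_{\rm in},\Phi_{\rm out})$, where
$$\Phi_{\rm in}=\max_{1\le n<p}\ \frac1n\sum_{i}m_i\min(b_i,b_n),\qquad
\Phi_{\rm out}=\max_{\emptyset\ne U\subseteq V\setminus\{0\}}\ \frac1{|U|}\sum_{i\in U}m_i\,\beta(i,V\setminus U).$$

**Proposition 1.** *We have $\Phi\le B\le\mathrm{OPT}$. If all latencies are at least $\alpha_0$ and $q$ blocks are non-empty, then also $\mathrm{OPT}\ge\alpha_0\lceil\log(q+1)\rceil$.*

*Proof:* Tracing the data in a schedule gives a routing, with load $x$ say. Processor $v$ is busy for time at least $x(v)$. Inside an odd set $S$, at most $(|S|-1)/2$ messages are under way at any time. Hence $B\le\mathrm{OPT}$.

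Now take any routing of all data to the root, with load $x$. Let $U$ be a set not containing the root. Up to its first exit from $U$, a route from $i\in U$ has length at least $\beta(i,V\setminus U)$, and all senders on this part lie in $U$. Therefore $\sum_{v\in U}x(v)\ge\sum_{i\in U}m_i\beta(i,V\setminus U)$.

Next let $N=\{0,\dots,n-1\}$. For a route from $i$, take the part starting at its last visit outside $N$, or the whole route if there is no such visit. This part has length at least $\min(b_i,b_n)$, and all its receivers lie in $N$. Therefore $\sum_{v\in N}x(v)\ge\sum_im_i\min(b_i,b_n)$. The two inequalities give $\Phi\le B$.

For the last claim, let $\alpha_0>0$. Let $n(t)$ be the largest number of processors from which one processor has heard by time $t$, directly or indirectly and counting itself. Then $n(t)=1$ for $t<\alpha_0$. Otherwise $n(t)\le2n(t-\alpha_0)$, since the last message received by time $t$ started by time $t-\alpha_0$. The root must hear from $q+1$ processors. $\Box$

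#### Discussion

In a homogeneous network, $\Phi=\beta\sum_im_i$. For a second example, take two compute nodes of $n\ge2$ processors each, with per-unit cost $1$ inside a node and $b\ge1$ between the nodes. A single block of size $m$ on the node without the root has $\Phi=m\max(1,b/n)$.

The quantity $\Phi$ can be computed in polynomial time. For $\Phi_{\rm out}$, note that $\beta(i,V\setminus U)$ is the integral over $R\ge0$ of the indicator that $U$ contains the ball of radius $R$ around $i$. The numerator is thus supermodular in $U$, and submodular minimization applies.

### 2.4 From routings to schedules

We use the following result [11, 12]. The edges of a multigraph with fractional chromatic index $c$ can be properly coloured with $c+O(\sqrt c)$ colours in polynomial time.

**Lemma 1.** *Suppose a routing has load $x$, its routes have at most $h$ edges, and the edges it uses form a graph of maximum degree at most $d$. For $0<\eta\le1$, it can be executed in time*
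$$(1+O(\eta))\|x\|+O(dh/\eta^3)\,\alpha.$$
*The schedule can be computed in time polynomial in $1/\eta$ and the size of the routing.*

*Proof:* Put $N=\lceil h/\eta\rceil$ and $\tau=\eta^2\|x\|/(dN)$. Divide the data of each route into $N$ equal chunks. Chunk $c$ crosses the $j$th edge of its route in period $c+j-1$. There are at most $(1+\eta)N$ periods. In each of them, an edge carries at most a fraction $1/N$ of its load.

Fix a period. Pack the data crossing each edge $e$ in each direction into as few messages of size at most $\tau/\beta_e$ as possible. This gives at most $x_e/(N\tau)+2$ messages on each used edge. The messages form a multigraph with fractional chromatic index at most $d/\eta^2+3d$. It can be divided into $(1+O(\eta))d/\eta^2$ matchings, and each matching takes time at most $\alpha+\tau$. Multiplying by the number of periods gives the bound. $\Box$

It remains to find routings that have small load, constant degree and logarithmically many hops, all at the same time.

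## 3 Polynomial Time Constructions Matching the Closed Form

Let $\Lambda=\max_im_ib_i$. We first construct a tree that is good when $\Lambda$ is small. We then redistribute the data so that $\Lambda$ becomes $O(\Phi)$.

### 3.1 Collecting small blocks

In a rooted tree, let $\mathrm{Size}(v)$ be the total size of the blocks in the subtree of $v$.

**Lemma 2.** *One can construct in polynomial time a spanning tree with root $0$, depth at most $\log p$ and at most four children per processor, such that*
$$\beta_{vu}\,\mathrm{Size}(v)\le4\Lambda+24\Phi_{\rm in}$$
*for every processor $v$ with parent $u$.*

*Proof:* Define the layers $L_l=\{2^l-1,\dots,2^{l+1}-2\}\cap V$. Let $W_l$ be the total size of the blocks in the layers after $L_l$. The processors of $L_1$ are the children of the root.

The rest of the tree is built from the last layer upwards. Let $l\ge1$ with $L_{l+1}\neq\emptyset$. The $2^{l-1}$ processors of $L_l$ with the smallest blocks are its *relays*. Sort $L_{l+1}$ by non-increasing subtree size, and deal its processors to the relays in round-robin order.

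A relay gets at most four children. Each child after the first has subtree size at most the average of the preceding round. The subtrees of these later children therefore have total size at most $W_l/2^{l-1}$.

Let $M(v)$ be the largest block size among the proper descendants of $v$, or $0$ if there are none. We claim that for $v\in L_l$ with $l\geq1$,
$$\mathrm{Size}(v)\le m_v+M(v)+6W_l/2^l.\tag{1}$$
This is clear for a leaf. Otherwise let $w$ be the first child of $v$. If $w$ is a leaf, then $\mathrm{Size}(w)\le M(v)$. If not, $w$ is a relay of the full layer $L_{l+1}$, so $m_w\le W_l/2^l$. By induction,
$$\mathrm{Size}(w)\le W_l/2^l+M(v)+3W_l/2^l.$$
Adding $m_v$ and the at most $2W_l/2^l$ units of the later children proves (1).

Descendants of $v$ are at least as far from the root as $v$, so $b_vM(v)\le\Lambda$. If $W_l>0$, taking $n=2^{l+1}-1$ gives $b_vW_l\le b_nW_l\le n\Phi_{\rm in}$. Hence (1) yields $b_v\,\mathrm{Size}(v)\le2\Lambda+12\Phi_{\rm in}$. Finally, $\beta_{vu}\le b_v+b_u\le2b_v$. $\Box$

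### 3.2 Spreading large blocks

**Lemma 3.** *One can construct in polynomial time a routing with degree at most $8$, at most $\log(2p)$ edges per route, and load at most $12\Phi$ per processor. After this routing, the new distribution of the data has $\Lambda'\le10\Phi$ and $\Phi'_{\rm in}\le2\Phi$.*

*Proof:* For every $s$ with $m_sb_s\ge2\Phi$, put $R_s=\Phi/m_s$ and take a complete binary tree of depth $g_s=\lfloor\log(m_sb_s/\Phi)\rfloor$. Its root is hosted by $s$. A tree node at depth $j\ge1$ may be hosted by any processor at distance less than $2^jR_s$ from $s$. Since $2^jR_s\le b_s$, processor $0$ is never eligible.

We claim that hosts can be chosen so that every processor hosts at most two non-root tree nodes. Let $X$ be a non-empty set of such nodes, and let $U$ be the set of processors eligible for at least one of them. For each $s$ whose tree meets $X$, let $j_s$ be the largest depth at which it does so. Then $s\in U$ and $\beta(s,V\setminus U)\ge2^{j_s}R_s$. Hence
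$$|X|\le\sum_s2^{j_s+1}\le\frac2\Phi\sum_{s\in U}m_s\,\beta(s,V\setminus U)\le2|U|.$$
Hall's theorem proves the claim, and bipartite matching finds the hosts. In particular, $2^{g_s}\le2p$.

Send the block of $s$ down its tree, halving it at every node. A tree edge entering depth $j$ carries $m_s/2^j$ units over distance at most $(2^{j-1}+2^j)R_s$. Its load is at most $\frac32\Phi$. The nodes hosted by one processor meet at most $2+3+3=8$ tree edges. This gives the bounds on degree and load.

A leaf receives less than $2\Phi/b_s$ units and lies within distance $2b_s$ of the root. Each processor ends with at most two such pieces, and possibly its own block if that was not spread. So $\Lambda'\le4\Phi+4\Phi+2\Phi$. No unit of data more than doubles its distance from the root, so $\Phi'_{\rm in}\le2\Phi$. $\Box$

**Theorem 1.** *For metric per-unit costs and divisible blocks, $B=\Theta(\Phi)$, and a gather schedule with completion time $O(\Phi+\alpha\log p)$ can be constructed in polynomial time. If all non-root blocks are non-empty and all latencies are within a constant factor of each other, then*
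$$\mathrm{OPT}=\Theta(\Phi+\alpha\log p).$$

*Proof:* Follow the routing of Lemma 3 by the tree of Lemma 2 for the new distribution. The combined routing has constant degree, $O(\log p)$ edges per route, and $\|x\|=O(\Phi)$. Apply Lemma 1 with $\eta=1$. The lower bounds are in Proposition 1. $\Box$

**Corollary 1.** *If the latencies are also metric, a schedule with completion time $O(\log p)\cdot\mathrm{OPT}$ can be constructed in polynomial time, for all block sizes.*

*Proof:* There are at most $p$ different sets $V_T=\{0\}\cup\{i:\alpha_{i0}\le T\}$. Apply Theorem 1 to each one that contains all non-empty blocks, and keep the best schedule.

Consider any schedule with completion time $T$. By the triangle inequality for latencies, all routes to the root stay within $V_T$. The instance restricted to $V_T$ therefore has $\Phi\le T$. Its largest latency is at most $2T$. $\Box$

## 4 Constructions with Near-Optimal Bandwidth Term

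**Theorem 2.** *For metric per-unit costs, divisible blocks and $0<\varepsilon\le1$, there is a gather schedule with completion time at most*
$$(1+\varepsilon)B+2^{O(1/\varepsilon^2)}\,\alpha\log p.$$
*For fixed $\varepsilon$, it can be constructed deterministically in polynomial time.*

We cut the paths of an optimal routing into *legs*, at geometrically growing distances from both ends. The cuts are so far apart that moving data between different paths at a cut costs almost nothing. Each leg is then shortened to boundedly many edges. Finally, we form *bundles* of data and send each bundle along a single leg.

Fix an integer $k\ge2$, and put
$$K=2^k,\qquad\delta=1/k^2,\qquad\sigma_i=\delta B/2^i\quad(i\in\mathbb Z).$$
All constants hidden in this section are absolute. Fix an optimal routing along polynomially many simple paths, with load $x$. Then $\|x\|=B$, and
$$\sum_sm_sb_s\le\sum_ex_e\le pB/2.\tag{2}$$

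### 4.1 Cutting paths into legs

Divide the block of each processor $s$ with $m_s>0$ into $k$ *parcels* of size $\mu=m_s/k$, one for each *class* $\theta\in\{0,\dots,k-1\}$. The *levels* of a parcel are the integers congruent to $\theta$ modulo $k$.

The parcel's *top level* $I$ is the level with $2^{I-k}<b_s/2\le2^I$. Its *base level* $J$ is the largest level with $J\le I-k$ and $\mu\le\sigma_J$. The parcel is *small* if $\mu\le\sigma_I$, and then $J=I-k$. Otherwise it is *large*, and
$$\sigma_J/K<\mu\le\sigma_J.\tag{3}$$

We define the legs of a parcel by a random experiment. Choose a path $P$ from $s$, with probability proportional to the amount it carries. Let $D\ge b_s$ be its length. Choose $\xi$ uniformly in $[\frac12,1]$. For a level $i\le I$ with $2^i<D/2$, which includes every level $i<I$, define the following *cuts* of level $i$:

- For $i>J$, let $A_i$ be the last processor whose distance from $s$ along $P$ is at most $\xi2^i$. At the base level, put $A_J=s$.
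- Let $Z_i$ be the first processor whose distance to the root along $P$ is at most $\xi2^i$.

Thus $A_i$ is within distance $2^i$ of $s$, and $Z_i$ is within distance $2^i$ of the root. If $2^I<D/2$, replace the part of $P$ between $A_I$ and $Z_I$ by a single edge, the *bridge*. Its length is at most $2\cdot2^I+b_s\le4\cdot2^I$.

The resulting simple path splits into legs of three kinds:

- the *outward leg* of level $i$, from $A_{i-k}$ to $A_i$, for each level $J<i<I$;
- the *middle leg*, of level $I$, from $A_{I-k}$ to $Z_{I-k}$;
- the *inward leg* of level $i$, from $Z_i$ to $Z_{i-k}$, for each level $i<I$.

A leg may consist of a single processor. A leg of level $i$ has length at most $6\cdot2^i$.

At an end that is a cut of level $j$, a leg pays a *fee* of $2^j$. A leg of level $i$ thus pays between $2^i/K$ and $2^i$ at each end. The fees will cover the cost of moving data from one leg to another.

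The *total* of a quantity attached to legs is defined as follows. Sum it over the legs of a parcel, take the expectation, multiply by the parcel's size, and sum over all parcels.

**Lemma 4.** *The total fee $F(v)$ at any processor $v$ is $O(B/k)$. The total load $x'$ of the legs satisfies $\|x'\|\le(1+O(1/k))B$.*

*Proof:* Fix $P$. Suppose the edge $e$ leaving $v$ occupies the half-open interval $Q$ of distances along $P$. Except at the base level, $A_i=v$ requires $\xi2^i\in Q$. Moreover,
$$\sum_{i\in\mathbb Z}2^i\Pr[\xi2^i\in Q]=\sum_{i\in\mathbb Z}2\,\big|Q\cap[2^{i-1},2^i]\big|=2\beta_e.$$
The same holds for the cuts $Z_i$ and the edge entering $v$.

Every integer is a level of exactly one of the $k$ parcels of a block. Also, each of the at most $k$ parcels of $v$ has $\mu2^J\le\delta B$. Give every cut of level $i$ the weight $\mu2^i$. The expected weight of all cuts at $v$ is then at most
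$$2x(v)/k+k\delta B\le3B/k.$$

Each cut is an end of at most two legs, which bounds $F(v)$. A bridge loads each of its ends by at most four times the weight of the cut there. Apart from the bridge, the legs of a parcel are edge-disjoint parts of $P$. So $x'\le x+y$ for a load $y$ with $y(v)\le12B/k$ for all $v$. $\Box$

### 4.2 Shortening the legs

We extend the experiment. For a leg of level $i$, choose $j$ uniformly in $\{1,\dots,k\}$ and put $\Delta=2^{i-k-j}$. Lay out the edges of the leg as consecutive half-open intervals. Place on them a grid of spacing $\Delta$ with a uniformly random offset.

*Keep* every edge that contains a grid point. Replace each maximal run of other edges by one direct edge, called a *jump*.

An edge of length $\lambda$ is kept with probability $\min(1,\lambda/\Delta)$. By the triangle inequality, every jump is shorter than $\Delta$, and the leg does not get longer. Since $\Delta\ge2^i/K^2$, the shortened leg has $O(K^2)$ edges. Its ends and fees are unchanged.

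To control degrees, we let a shortened leg of level $i$ pay a *toll* of $2^i$ at every processor it visits.

**Lemma 5.** *Let $x''$ be the total load of the shortened legs. Then*

1. *$x''(v)\le(1+O(1/k))B$ for every processor $v$;*
2. *$x''_e\le x'_e+O(B/k)$ for every edge $e$;*
3. *the total toll at any processor is $O(K^2B)$.*

*Proof:* If a jump has an end at $v$, then either $v$ is an end of the leg or the other edge at $v$ is kept.

(1) In the first case, the length of the jump is at most the fee at $v$. In the second case, charge it to the kept edge. For fixed $\Delta$, an edge of length $\lambda$ at $v$ and the jump charged to it there contribute an expected length of at most
$$\min(1,\lambda/\Delta)(\lambda+\Delta)=\lambda\big(1+\min(\lambda/\Delta,\Delta/\lambda)\big).$$
The sum of $\min(\lambda/\Delta,\Delta/\lambda)$ over all powers of two $\Delta$ is at most $4$. Hence $x''(v)\le(1+4/k)x'(v)+F(v)$.

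(2) Let $e=uv$. Kept copies of $e$ contribute at most $x'_e$. Jumps from $u$ to $v$ at the start of a leg contribute at most $F(u)$. Any other jump from $u$ to $v$ requires that $\Delta>\beta_{uv}$ and that the edge entering $u$ is kept. If that edge has length $\lambda$, the expected contribution is at most
$$\frac1k\sum_{\Delta>\beta_{uv}}\beta_{uv}\,\frac\lambda\Delta\le\frac{2\lambda}k.$$
All jumps from $u$ to $v$ therefore contribute at most $F(u)+2x'(u)/k=O(B/k)$. The opposite direction is symmetric.

(3) At an end of a leg, the toll is at most $K$ times the fee. An inner processor is visited only if one of its edges is kept, and $2^i\lambda/\Delta\le K^2\lambda$. So the total toll at $v$ is at most $KF(v)+K^2x'(v)$. $\Box$

### 4.3 Forming bundles

A bundle is a set of data with a kind and a level. Bundles are formed deterministically, and separately for each class. Some data are *set aside* in the process, to be collected at the end.

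*Large parcels.* Regard the parcel as an interval. For each level $i$ with $J<i\le I$, divide it into $2^{i-J}$ equal subintervals. These are outward bundles of level $i$ if $i<I$, and middle bundles if $i=I$. By (3), their sizes lie in $(\sigma_i/K,\sigma_i]$.

*Small parcels.* Pack the small parcels with top level $I$ greedily into *groups* with size in $[\sigma_I,2\sigma_I)$. Each group is a middle bundle of level $I$. The remaining parcels have total size less than $\sigma_I$ and are set aside.

*Inward bundles.* Go through the levels in decreasing order. For level $i$, form a queue of the inward bundles of level $i+k$, in their order, followed by the middle bundles of level $i+k$. If the queue has size less than $2\sigma_i$, set all of it aside. Otherwise, set aside an initial part with size in $[\sigma_i,2\sigma_i)$, chosen so that the size of the rest is a multiple of $\sigma_i$. Divide the rest into consecutive inward bundles of level $i$ and size $\sigma_i$.

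Every unit of data thus passes through a sequence of bundles, possibly empty, and is then set aside.

**Lemma 6.**

1. *A bundle of level $i$ has size between $\sigma_i/K$ and $2\sigma_i$.*
2. *A bundle receives data from, and passes data to, $O(K^2)$ other bundles.*
3. *Every unit of data belongs to $O(\log p)$ bundles, and to at most one of each kind and level.*

*Proof:* Claim 1 and the second half of claim 3 hold by construction.

An outward or middle bundle has at most one predecessor. An outward bundle has $K$ successors. The bundles in the queue for level $i$ have sizes between $\sigma_i/K^2$ and $\sigma_i$. Each of them meets at most two inward bundles of level $i$, and each such inward bundle meets at most $K^2+2$ of them. This proves claim 2.

A parcel of $s$ with top level at least $I$ has $b_s>2^I/K$. By (2), all such parcels together have size at most
$$KpB/2^I.\tag{4}$$
For a large parcel, (3) and (4) give $2^{I-J}\le K^2p/\delta$. It therefore has $O(\log p)$ outward levels.

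Top levels are non-increasing along every queue, so data with top level at least $I$ come first. If $2^{I-i}\ge Kp/\delta$, then (4) is at most $\sigma_i$. Any such data still in the queue at level $i$ are therefore set aside. Hence each unit belongs to $O(\log p)$ inward bundles. $\Box$

### 4.4 Choosing one leg for each bundle

Associate a random leg with each bundle. Pick a parcel with probability proportional to its share of the bundle, and take that parcel's random shortened leg of the bundle's kind and level.

Suppose the whole bundle is sent along this leg, with fees and tolls multiplied by the bundle's size. By Lemma 6(3), the expected loads, fees and tolls are at most the totals in Lemmas 4 and 5.

To fix the choices we use the theorem of Karp et al. [7]. Let $t>0$, and let $M$ be a rational matrix in which the positive entries of each column sum to at most $t$ and the negative entries to at least $-t$. Then any rational vector $y$ can be rounded in polynomial time, each entry up or down, to an integer vector $\hat y$ such that $M\hat y-My<t$ in every coordinate.

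**Lemma 7.** *One leg can be chosen for each bundle so that*

1. *the resulting load $z$ satisfies $\|z\|\le(1+O(k^{-1/2}))B$;*
2. *the fees at each processor, multiplied by the bundle sizes, sum to $O(B/k)$;*
3. *each processor is visited by $O(K^3/\delta)$ bundles.*

*For fixed $k$, the choice can be made in polynomial time.*

*Proof:* Make one column for each bundle and each possible leg of it, and let $y$ list the probabilities. The column has the following entries:

- the load it puts on each edge;
- the load it puts on each processor;
- its fees at each processor, multiplied by the bundle's size;
- the value $\delta B/K^2$ for each processor visited.

A bundle of level $i$ has size at most $2\delta B/2^i$. Its leg has length at most $6\cdot2^i$, pays two fees of at most $2^i$, and visits $O(K^2)$ processors. The entries of every column therefore sum to at most some $t=O(\delta B)$.

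Add one row for each bundle, with entry $-t$ in that bundle's columns. These rows force the rounding to select at least one column for every bundle. Keep one selected column per bundle. Each of the other rows then exceeds its expectation by at most $O(\delta B)$. Claim 2 follows from Lemma 4.

By Lemma 6(1), a bundle pays a toll of at least $\delta B/K$ on each visit. By Lemma 5(3), the expected number of visits to a processor is thus $O(K^3/\delta)$. Rounding adds $O(K^2)$ visits, which proves claim 3.

Lemma 5 also gives $z(v)\le(1+O(1/k))B$ and $z_e\le x'_e+O(B/k)$. For an odd set $S$ with $3\le|S|\le\sqrt k$, the bound on edges yields
$$\frac{2z[S]}{|S|-1}\le\|x'\|+|S|\cdot O(B/k).$$
For a larger odd set, the bound on processors yields
$$\frac{2z[S]}{|S|-1}\le\frac{|S|}{|S|-1}\,(1+O(1/k))B.$$
Both are $(1+O(k^{-1/2}))B$, which proves claim 1.

By claim 3, there are $O(pK^3/\delta)$ bundles. A possible leg is determined by a path, at most four cuts, the spacing $\Delta$, and one of $O(p)$ intervals for the offset. So there are polynomially many columns, and their probabilities can be computed exactly. $\Box$

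### 4.5 The schedule

*Proof of Theorem 2:* The schedule has three consecutive phases.

**Phase 1: assembling the groups.** The leg chosen for a group starts at the owner of one of its parcels, since small parcels have $A_{I-k}=s$. Gather the group at this processor by Theorem 1, using only the owners of the group's parcels.

For a group of level $I$, these owners are within distance $4\cdot2^I$ of each other, and the group has size less than $2\sigma_I$. This gather instance therefore has $\Phi\le8\delta B$. Groups of one class have disjoint sets of owners and are handled in parallel. The $k$ classes together take time $O(B/k+k\alpha\log p)$.

**Phase 2: moving the bundles.** Every unit of data follows the legs of its bundles in order. Its first leg starts where it currently is. Between two consecutive legs, it is sent directly from the end of one to the start of the next, unless these coincide.

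The two processors in such a transfer are cuts of the same level $j$. After an outward bundle, both lie within distance $2^j$ of the parcel's owner. Before an inward bundle, both lie within distance $2^j$ of the root. The transfer thus has length at most $2\cdot2^j$, which is twice the fee at either end. By Lemma 7(2), the transfers add $O(B/k)$ to the load of each processor.

The load of the whole routing consequently has norm at most $(1+O(k^{-1/2}))B$. By Lemmas 6(2) and 7(3), its degree is $O(K^5/\delta)$. By Lemma 6(3), its routes have $O(K^2\log p)$ edges. Lemma 1 with $\eta=1/\lceil\sqrt k\rceil$ executes it in time
$$(1+O(k^{-1/2}))B+2^{O(k)}\alpha\log p.$$

**Phase 3: collecting what was set aside.** Each integer $i$ is a level of exactly one class. At level $i$, less than $\sigma_i$ units of small parcels were set aside, at owners within distance $2^{i+1}$ of the root. In addition, less than $2\sigma_i$ units were set aside from the queue. These now lie at cuts $Z_i$, within distance $2^i$ of the root.

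For every $R>0$, the amount of data at distance at least $R$ from the root is therefore at most
$$\sum_{i:\,2^{i+1}\ge R}3\sigma_i\le12\delta B/R.$$
Let $m'_v$ be the amount now at $v$. Then $m'_vb_v\le12\delta B$ for every $v$, so the remaining instance has $\Phi_{\rm out}\le12\delta B$. Moreover,
$$\sum_vm'_v\min(b_v,b_n)=\sum_{0<v<n}m'_vb_v+b_n\sum_{v\ge n}m'_v\le n\cdot12\delta B,$$
so it also has $\Phi_{\rm in}\le12\delta B$. Theorem 1 completes the gather in time $O(\delta B+\alpha\log p)$.

Adding the three phases gives $(1+O(k^{-1/2}))B+2^{O(k)}\alpha\log p$. Take $k=\lceil C/\varepsilon^2\rceil$ for a sufficiently large absolute constant $C$. $\Box$

#### Discussion

The construction never looks at the latencies. It produces one sequence of $O_\varepsilon(\log p)$ rounds that meets the bound for all their values. Setting $\alpha=0$ and letting $\varepsilon$ tend to $0$ shows that $B$ is exactly the infimum of the completion times without latencies. By Proposition 1, an additive term of order $\alpha\log p$ cannot be avoided in general.

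## 5 Relative Quality of Gather Trees

Following [14], a *tree algorithm* is a schedule in which every non-root processor sends at most once. Its trees need not be ordered. Let $\mathrm{OPT}_{\rm tree}$ be the best completion time of a tree algorithm. Recall that $\Lambda=\max_im_ib_i$.

**Theorem 3.** *For metric per-unit costs and metric latencies,*
$$\max(\mathrm{OPT},\Lambda)\le\mathrm{OPT}_{\rm tree}\le O(\log p)\cdot\max(\mathrm{OPT},\Lambda).$$
*A tree meeting the upper bound can be constructed in polynomial time. It is an $O(\log p)$-approximation of the best tree.*

*Proof:* In a tree algorithm, block $i$ travels whole, in consecutive messages, along a path of length at least $b_i$. Hence $\mathrm{OPT}_{\rm tree}\ge\Lambda$.

Executing the tree of Lemma 2 layer by layer takes time at most $4(\alpha+4\Lambda+24\Phi)\log p$. Do this on each admissible set $V_T$ from the proof of Corollary 1, and keep the best tree. If some schedule completes in time $T$, the instance on $V_T$ has $\Phi\le T$ and $\alpha\le2T$. $\Box$

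Up to a logarithmic factor, the only obstacle to using a tree is thus a single block that is expensive to send to the root. The next result shows that both the term $\Lambda$ and the logarithmic factor are needed.

**Proposition 2.** *Let $\beta_{ij}=|i-j|$, and let all latencies equal $\alpha$.*

1. *Suppose the only non-empty block is at processor $p-1$ and has size $m\ge\alpha\log p$. Then $\mathrm{OPT}_{\rm tree}=\Omega(p)\cdot\mathrm{OPT}$.*
2. *Suppose all non-root blocks have size $1$. Then $\Lambda\le\mathrm{OPT}$ and $\mathrm{OPT}_{\rm tree}\ge\frac p2(\ln p-2)$. A schedule that splits no block completes in time at most $2p(1+\alpha)$.*

*Proof:* (1) Here $\Lambda=m(p-1)$ and $\Phi=m$. Apply Theorem 1.

(2) We have $\Lambda=p-1\le\Phi_{\rm in}$. For the schedule, send block $i$ from processor $j$ to processor $j-1$ in step $2i-j$, for $j=i,\dots,1$. The messages of a step form a matching and carry one block each. There are fewer than $2p$ steps.

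Now consider a tree algorithm with completion time $T$. Suppose processor $v$ receives messages of sizes $w_1,\dots,w_q$, in this order, over distances $\lambda_1,\dots,\lambda_q$. The blocks in message $j$ cannot leave $v$ before messages $j,\dots,q$ have been received. For one block, these periods at different receivers are disjoint. Summing over all blocks gives
$$(p-1)T\ge\sum_v\ \sum_{j\le l}w_jw_l\lambda_l.$$

For $v<y$, let $c_y(v)$ be the amount that $v$ receives directly from processors numbered $y$ or higher. A message over distance $\lambda_l$ counts towards $c_y(v)$ for at most $\lambda_l$ values of $y$. So the inner sum is at least $\frac12\sum_{y>v}c_y(v)^2$.

Since $\sum_{v<y}c_y(v)\ge p-y$, the Cauchy–Schwarz inequality gives
$$(p-1)T\ge\frac12\sum_{y=1}^{p-1}\frac{(p-y)^2}y\ge\frac{p^2}2(\ln p-2).\qquad\Box$$

Part 2 gives a schedule of the kind whose existence is raised in [14]: for large $p$ and bounded $\alpha$, it beats every tree without splitting a block. Non-homogeneous costs are necessary for this.

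**Proposition 3.** *In a homogeneous network, every gather schedule that splits no block can be replaced by a tree algorithm that is at least as fast.*

*Proof:* Ignore empty blocks. Suppose that at time $t$, processor $v$ holds all blocks of a non-empty set $S$. We prove two statements by induction on the number of messages completed by time $t$.

(i) A tree on $v$ and the owners of $S$ gathers $S$ at $v$ by time $t$.

(ii) A tree on the owners of $S$ alone gathers $S$ at one of them by time $t$.

Partition the blocks of $S$ other than $v$'s own into non-empty sets $S_1,\dots,S_q$, according to the message in which they first reached $v$, in order of time. By (ii) and induction, each $S_j$ can be gathered at one of its owners by the time its message started. These trees are disjoint and do not contain $v$. Let their roots send to $v$ at the original starting times. By homogeneity, no message takes longer than before. This proves (i).

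If $v$ owns a block of $S$, then (ii) follows at once. Otherwise, let the root of the tree for $S_1$ receive $S_2,\dots,S_q$ in place of $v$. This proves (ii). Statement (i) for the root and the set of all blocks is the proposition. $\Box$

## 6 Concluding remarks

With metric per-unit costs and divisible blocks, $O_\varepsilon(\log p)$ rounds suffice to bring irregular gather and scatter within a factor $1+\varepsilon$ of the bandwidth optimum. That optimum is described up to a constant factor by two averages, one for leaving the sources and one for approaching the root. Trees do not in general attain these bounds.

The constructions are offline and need all block sizes and per-unit costs. We have not tried to optimize the constants, and the one in Theorem 2 is too large for direct use. The following questions remain open.

- Can the factor $2^{O(1/\varepsilon^2)}$ be replaced by a polynomial in $1/\varepsilon$?
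- Is there a constant-factor approximation for arbitrary metric latencies, either of the best schedule or of the best tree?
- Can the schedule of Theorem 1 be built in a distributed way, as the homogeneous trees of [13] can?
- What is the corresponding closed form for processors with several communication ports?
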